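# Optimal Station Networks for Change Point Detection in Functional Autoregressive Processes on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Gaussian, piecewise stationary spherical autoregression with innovation spectrum of order $\ell^{-\alpha}$, $\alpha>2$. It is recorded $n$ times at $N$ fixed stations with white noise of variance $\sigma^2\ge0$, where $\alpha$ and $\sigma$ are known. The field is not band-limited, but its changes are confined, up to a small remainder, to multipoles below a given $L$. For $N\ge C\sqrt L$, we prove that the best network retains, in the worst case, a fraction of order
$$w=\Big(1+\frac{L^2+\sigma^2L^\alpha}{N}\Big)^{-2}$$
of the information in the complete field. Explicit equatorial networks attain this order. For jumps of size at most one and error probabilities at most $1/(nN)$, we deduce the minimax detection boundary and localization rate, jointly over networks and procedures. The lower bound assumes segments of length at least $1/w$, or $L/w$ for autoregressions of order one. With at most $\sqrt{L/50}$ stations, some large changes are not identifiable. Quasi-uniform grids need $L^2$ stations, up to logarithmic factors in $nN$.

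## 1 Introduction

Regime shifts in a global system are inferred from measurements at finitely many places. Whether a shift can be detected therefore depends on where the instruments stand, as well as on the size of the shift and the length of the record.

For independent Gaussian vectors, sharp conditions for detecting changes in the mean are known [1, 2]. For functional data, the effect of discrete sampling has been studied for changes in the mean [3, 4] and in the covariance [5], with the sampling scheme taken as given. Spherical functional autoregressions, SPHAR($p$), were introduced in [6]. Spoto, Caponera and Brutti [7] extended them to piecewise stationary fields and proposed a penalized change point estimator. Their theory takes the harmonic coefficients below a multipole $L$ as exactly observed, and they raise the question of how $L$ should depend on sample size and spatial resolution. Since finitely many stations do not determine these coefficients, an answer has to account for aliasing.

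The placement of sites is itself an old problem. Irregular designs are known to help in estimating parametric covariances [8, 9], and design-free information bounds for parametric models appear in [10]. Minimax covariance estimation from a region of the sphere is studied in [11]. The closest precedent for our constructions is the use of sparse rulers for Toeplitz covariances [12, 13]. In particular, Eldar, Li, Musco and Musco [13] quantify the trade-off between sensors and independent samples for a finite vector on a regular line. To our knowledge, no earlier result gives minimax change point rates for a spherical field when the sites may be chosen freely.

The objective of this paper is to obtain these rates. Let $\Delta$ be the segment length, $\kappa$ the squared Hilbert–Schmidt norm of the jump in the autoregressive operators, and $\varepsilon$ the error probability. Under the restrictions listed in the abstract, the detection boundary is
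$$\kappa\asymp\frac{\sqrt{L\log(1/\varepsilon)}+\log(1/\varepsilon)}{\Delta}\Big(1+\frac{L^2+\sigma^2L^\alpha}{N}\Big)^{2}.\tag{1.1}$$
The term $\sigma^2L^\alpha/N$ is familiar from Knox's formula in cosmology [14]. The term $L^2/N$ is the cost of aliasing, and its form does not depend on $\alpha$. Formula (1.1) remains valid down to $N\asymp\sqrt L$, the fourth root of the number of harmonic coefficients involved.

Section 2 describes the model, and Section 3 gives the estimator and the main results. Section 4 states the propositions behind them, and Section 5 concludes. Auxiliary results and proofs are in Appendices A and B.

## 2 Model Specification and Assumptions

### 2.1 Model Components

Give $\mathbb S^2$ its uniform probability measure, and let $Y_{\ell,m}$ be real orthonormal spherical harmonics. Write $P_\ell$ for the Legendre polynomials, $d_\ell=2\ell+1$ and $c_\ell=(1+\ell)^{-\alpha}$.

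A Gaussian SPHAR($p$) field is $T(x,t)=\sum_{\ell,m}a_{\ell,m}(t)Y_{\ell,m}(x)$. Here the $a_{\ell,m}$ are independent centred stationary Gaussian autoregressions, with coefficients $\phi_\ell\in\mathbb R^p$ and innovation variance $C_{\ell;Z}$. We write their autocovariances as $c_\ell\gamma_\ell(\tau)$.

**Condition 2.1 (Spectrum and stability).** Fix $\alpha>2$, $\Lambda\ge2^{\alpha+1}$ and $\rho\in[1/2,1)$. For every $\ell$, we have $\Lambda^{-1}\le C_{\ell;Z}/c_\ell\le\Lambda$, and the roots of $1-\sum_j\phi_{\ell;j}z^j$ have modulus at least $1/\rho$.

All fields below satisfy this condition. Constants $c,C>0$ depend only on $(\alpha,p,\Lambda,\rho)$ unless stated otherwise. We fix an integer $L\ge100$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

### 2.2 Change Point Model on a Station Network

As in [7], let $1=\eta_0<\dots<\eta_{K+1}=n+1$, and let $T_0,\dots,T_K$ be independent SPHAR($p$) fields. A *network* $\mathcal X$ is a list of at most $N$ sites $x_i\in\mathbb S^2$. Repeated sites are allowed, and are discarded when $\sigma=0$. We observe
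$$X_t=\big(T_k(x_i,t)+\sigma e_i(t)\big)_i,\qquad \eta_k\le t<\eta_{k+1},$$
where the $e_i(t)$ are standard normal and independent of each other and of the fields.

The spacing, jump and leakage at $\eta_k$ are
$$\Delta_k=\min(\eta_k-\eta_{k-1},\eta_{k+1}-\eta_k),\qquad \kappa_k=\sum_{\ell<L}d_\ell\|\phi^{(k)}_\ell-\phi^{(k-1)}_\ell\|^2,$$
$$\lambda_k=\max_{0\le\tau\le p}\sum_{\ell\ge L}d_\ell\,|\gamma^{(k)}_\ell(\tau)-\gamma^{(k-1)}_\ell(\tau)|.$$
Thus $\lambda_k=0$ if no parameter changes at multipoles $\ell\ge L$. These multipoles are always present in the data, and their parameters are unknown.

### 2.3 Network Efficiency

Put $Q_\ell=[d_\ell P_\ell(x_i\cdot x_j)]_{ij}$ and $\Sigma=\sum_\ell c_\ell Q_\ell+\sigma^2I$. This matrix is known and positive definite. To a bounded sequence $g$ we associate
$$G(z)=\sum_\ell d_\ell c_\ell g_\ell P_\ell(z),\qquad \mathsf G=[G(x_i\cdot x_j)]_{ij},\qquad B(g)=\Sigma^{-1/2}\mathsf G\,\Sigma^{-1/2},$$
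and the norm $\|g\|_d^2=\sum_\ell d_\ell g_\ell^2$.

Let $V_t=\Sigma^{-1/2}X_t$. Within a segment,
$$\mathbb E\,V_tV_{t+\tau}'=B(\gamma(\tau))+\sigma^2\Sigma^{-1}\mathbf 1\{\tau=0\}.$$
The matrices $c_\ell\Sigma^{-1/2}Q_\ell\Sigma^{-1/2}$ and $\sigma^2\Sigma^{-1}$ are positive semidefinite and sum to $I$. Hence $\|B(g)\|\le\sup_\ell|g_\ell|$. Condition 2.1 bounds the spectral densities of the $\gamma_\ell$ above and below, and gives $|\gamma_\ell(\tau)|\le C\rho^{|\tau|/2}$. Therefore, within a segment,
$$cI\preceq\operatorname{Cov}(V_s,\dots,V_t)\preceq CI,\qquad \|\mathbb E\,V_tV_{t+\tau}'\|\le C\rho^{|\tau|/2}.\tag{2.1}$$

**Definition 2.2 (Efficiency).** Set
$$\mathcal E(\mathcal X)=\min\big\{\|B(g)\|_F^2:\ \|g\|_d=1,\ g_\ell=0\text{ for }\ell\ge L\big\},\qquad w=w_L=\Big(1+\frac{L^2+\sigma^2L^\alpha}N\Big)^{-2}.$$

The efficiency is the least eigenvalue of a known $L\times L$ matrix. For a completely observed, noiseless field the corresponding quantity equals one.

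## 3 Estimation and Main Results

**Theorem 3.1 (Optimal networks).** Every network satisfies $\mathcal E(\mathcal X)\le Cw$. If $N\ge C\sqrt L$, one of the explicit networks of Section 4.2 satisfies $\mathcal E(\mathcal X)\ge cw$.

The following estimator applies to any network. Given $\varepsilon\in(0,1)$, put $y=\log(6n^4/\varepsilon)$ and $b_0=\lceil C_0(y+\log N)\rceil$. Let $\Pi$ be the Frobenius-orthogonal projection onto $\{B(g):g_\ell=0\text{ for }\ell\ge L\}$. For a time interval $I$ with $|I|\ge b_0$, let $M(I)$ be the average of $(\Pi(V_tV_{t+\tau}'))_{\tau=0}^p$ over the first $\lceil|I|/2\rceil$ times $t$ of $I$.

A *quadruple* consists of disjoint intervals $I_1<I_2<I_3<I_4$, with $I_2,I_3$ adjacent and $|I_1|=|I_4|=b'\ge|I_2|=|I_3|=b\ge b_0$. Put
$$U=\sqrt{b'}\,\big(M(I_4)-M(I_1)\big),\qquad W=\sqrt b\,\big(M(I_3)-M(I_2)\big).$$
The quadruple *raises an alarm* if $\langle U,W\rangle>C_1\sqrt y\,(\|U\|+\sqrt{L+y})$.

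**Definition 3.2 (Estimator).**

1. Flag each window formed by four adjacent intervals of equal length that raise an alarm. Repeatedly select a shortest flagged window and discard those meeting it. Let $\hat K$ be the number of selected windows.
2. For the $k$-th selected window in time order, consider the quadruples with $I_1$ in the gap just before it and $I_4$ in the gap just after it. Gaps end at the neighbouring selected windows or at the ends of the record. Among the quadruples raising an alarm, take one with least $b$, and let $\hat\eta_k=\min I_3$. If there is none, take any point of the window.

The first step follows the bottom-up principle of [2].

Define
$$\mathcal J(u,\kappa,\Delta)=\min\Big\{u\kappa,\frac{\Delta u^2\kappa^2}L\Big\},\qquad r_k=b_0+\frac y{\mathcal J(\mathcal E(\mathcal X),\kappa_k,\Delta_k)}.$$

**Condition 3.3 (Signal-to-noise ratio at $\eta_k$).** We have $\Delta_k\ge C_2r_k$ and $\mathcal E(\mathcal X)\kappa_k\ge C_2w\lambda_k^2$.

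**Theorem 3.4 (Upper bound).** For suitable constants $C_0,C_1,C_2$ and every network, the following hold together with probability at least $1-\varepsilon$.

1. Every selected window contains a change point, so $\hat K\le K$.
2. Every $\eta_k$ satisfying Condition 3.3 lies in a selected window of length at most $\Delta_k/8$.
3. If all change points satisfy Condition 3.3, then $\hat K=K$ and $|\hat\eta_k-\eta_k|\le Cr_k$ for every $k$.

**Theorem 3.5 (Lower bound for all networks).** Let $0<\kappa\le1$ and $n\ge3\Delta$. Assume $\Delta w\ge1$ if $p\ge2$, and $\Delta w\ge L$ if $p=1$. Put $\mathcal J=\mathcal J(w,\kappa,\Delta)$, and let $\mathcal P$ be the class of models with $K=1$, $\Delta_1\ge\Delta$, $\kappa_1\ge\kappa$ and $\lambda_1=0$. The following hold for every network.

1. For every test of $K=0$ against $\mathcal P$, the two maximal error probabilities sum to at least $\frac12e^{-C\Delta\mathcal J}$.
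2. For every estimator $\hat\eta$ and integer $1\le r\le\Delta$,
$$\sup_{\mathcal P}\mathbb P(|\hat\eta-\eta_1|\ge r/2)\ge\tfrac14e^{-Cr\mathcal J}.$$

In the setting of Theorem 3.5, suppose also that $N\ge C\sqrt L$ and $\varepsilon\le1/(nN)$. Then $\mathcal J\le1$ and $b_0\asymp y\asymp\log(1/\varepsilon)$. The three theorems place the detection boundary at $\Delta\mathcal J\asymp\log(1/\varepsilon)$, which is (1.1). Above this boundary, the minimax localization error at confidence $1-\varepsilon$ is, up to constants and rounding,
$$\log(1/\varepsilon)\,\max\Big\{\frac1{w\kappa},\ \frac L{\Delta w^2\kappa^2}\Big\}.$$

The last theorem shows that order $\sqrt L$ stations are necessary, and describes regular grids. Call $N$ sites *quasi-uniform* if they are $c_*N^{-1/2}$-separated and every point of the sphere is within $C_*N^{-1/2}$ of one of them. For such networks, constants may also depend on $c_*,C_*$.

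**Theorem 3.6 (Resolution limits).** In parts 1 and 2 there exist two SPHAR(1) models, with equal parameters for $\ell\ge L$ and jump at least $L/4$, that have the stated property.

1. If $N^2\le L/50$, then, for any given network, the two models generate records with the same law.
2. If the sites are $\delta$-separated and $L\delta\ge1$, the records of length $n$ generated by the two models are within total variation distance $C\sqrt n\,N\delta^{-1}\exp\{-c(L\delta)^{2/3}\}$.
3. A quasi-uniform network with $N\ge CL^2$ satisfies $\mathcal E(\mathcal X)\ge cw$.

In part 1, a switch between the two models has exactly the law of a restart with zero jump. By parts 2 and 3, quasi-uniform grids are rate-optimal for $L\le c\sqrt N$, and fail to distinguish some pairs of models once $L\ge C\sqrt N\log^{3/2}(nN)$.

For example, let $\sigma=0$ and $L\asymp N^{4/7}$, with $N$ large. A quasi-uniform grid needs at least $\exp(cN^{1/21})$ snapshots to distinguish the models of part 2. An optimal network detects the switch from segments of length $C\log(nN/\varepsilon)$.

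## 4 Theoretical Results

### 4.1 On the Information in an Arbitrary Network

**Proposition 4.1.** Every network has the following properties.

1. If $g$ is supported on $\ell\ge L/2$, then $\|B(g)\|_F\le C\sqrt w\sum_\ell d_\ell|g_\ell|$.
2. There is a space of sequences supported on $[L/2,L)$, of dimension at least $cL$, on which $\|B(g)\|_F^2\le Cw\|g\|_d^2$.

No separation is assumed, so the proposition covers arbitrarily tight clusters of noiseless stations.

### 4.2 On the Optimal Networks

For an integer $0\le R\le L/10$, put $\bar R=2R+1$. The *belt* consists of the same $2L$ equally spaced longitudes on each of the latitudes $j/L$, $|j|\le R$.

**Proposition 4.2.** The belt with each site repeated $\nu\ge1$ times satisfies
$$\mathcal E\ge c\,(\bar R/L)^2\,(1+\sigma^2L^{\alpha-2}/\nu)^{-2}.$$

For $C\sqrt L\le N<2L$ we use one nested array, in the sense of [12], at each dyadic scale. Let $q_0$ be the power of two in $[2L,4L)$. Put $m=\lceil\alpha/2\rceil$ and $\mu=c_0N/\sqrt{q_0}$, where $c_0$ is small and $C$ is large enough that $\mu\ge1$. For $q=2,4,\dots,q_0$, let $M_q$ be the least power of two not below $\min(q,\mu\sqrt q)$, and set
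$$A_{q,1}=\{0,\dots,M_q-1\},\qquad A_{q,2}=(q/M_q)A_{q,1}.$$
The *ruler* is the set of equatorial sites with longitudes $2\pi(i+j)/q$, where $i\in A_{q,1}\cup A_{q,2}$ and $0\le j\le m$. It has at most $\sum_q4(m+1)\mu\sqrt q\le N$ sites.

**Proposition 4.3.** The ruler satisfies $\mathcal E\ge cN^2/(L^2+\sigma^2L^\alpha)^2$.

*Proof of Theorem 3.1.* The upper bound follows from Proposition 4.1(2). For $N<2L$, use the ruler. Otherwise take the largest $R\le L/10$ with $2L\bar R\le N$, and $\nu=\lfloor N/(2L\bar R)\rfloor$. Then $\bar R/L\asymp\min(1,N/L^2)$ and $\nu L\bar R\asymp N$, so Proposition 4.2 gives $\mathcal E\ge cw$. ∎

## 5 Conclusions

The resolution at which changes can be detected depends on the geometry of the network. With $N$ stations it is of order $\sqrt N$, up to logarithms, for a quasi-uniform grid, and of order $N^2$ for the best network. The factor $w$ gives the sharp statistical cost of using this additional range.

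The results rely on Gaussianity, isotropy and independent segments, and they treat $\alpha$, $\sigma$ and $L$ as given. Optimality is proved up to constants and only in the range described after Theorem 3.5. We have not treated changes with substantial leakage, nor computed the efficiency of randomly scattered stations.

## References

1. H. Liu, C. Gao, R. Samworth. Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49, 2021.
2. E. Pilliat, A. Carpentier, N. Verzelen. Optimal multiple change-point detection for high-dimensional data. arXiv:2011.07818.
3. C. M. Madrid Padilla, D. Wang, Z. Zhao, Y. Yu. Change-point detection for sparse and dense functional data in general dimensions. arXiv:2205.09252.
4. L. Cai, Q. Hu. From sparse to dense functional time series: phase transitions of detecting structural breaks and beyond. arXiv:2412.20858.
5. G. Xue, H. Xu, Y. Yu. Change point localisation and inference in fragmented functional data. arXiv:2405.05730.
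6. A. Caponera, D. Marinucci. Asymptotics for spherical functional autoregressions. *Ann. Statist.* 49, 2021.
7. F. Spoto, A. Caponera, P. Brutti. Change point detection for functional autoregressive processes on the sphere. arXiv:2512.03255.
8. Z. Zhu, M. Stein. Spatial sampling design for parameter estimation of the covariance function. *J. Statist. Plann. Inference* 134, 2005.
9. F. Bachoc. Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. arXiv:1301.4321.
10. *Efficient estimation for Gaussian fields under infill asymptotics: a unified theory.* arXiv:2612.19977.
11. *Sample rates for covariance estimation on the sphere.* arXiv:2612.37746.
12. P. Pal, P. P. Vaidyanathan. Nested arrays: a novel approach to array processing with enhanced degrees of freedom. *IEEE Trans. Signal Process.* 58, 2010.
13. Y. Eldar, J. Li, C. Musco, C. Musco. Sample efficient Toeplitz covariance estimation. arXiv:1905.05643.
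14. L. Knox. Determination of inflationary observables by cosmic microwave background anisotropy experiments. *Phys. Rev. D* 52, 1995.
15. H. Mhaskar, F. Narcowich, J. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.* 70, 2001.
16. G. Szegő. *Orthogonal Polynomials.* AMS, 1975.
17. L. Devroye, A. Mehrabian, T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
18. Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

## Appendix A Auxiliary Results

### A.1 Classical Facts

Write $f(\mathcal X)=(f(x_i))_i$ and $\|f\|_{\mathcal H}^2=\sum_{\ell,m}c_\ell^{-1}\langle f,Y_{\ell,m}\rangle^2$. The evaluation map $S:f\mapsto f(\mathcal X)$ on $\mathcal H$ satisfies $SS^*=\sum_\ell c_\ell Q_\ell\preceq\Sigma$.

Let $D_1,D_2,D_3$ generate the rotations about the coordinate axes, and let $D^v$ denote a product of $|v|$ of them. The operator $\sum_{|v|=j}(D^v)^*D^v$ acts as $(\ell(\ell+1))^j$ on multipole $\ell$. Hence, for every $L\ge1$,
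$$f(\mathcal X)'\Sigma^{-1}f(\mathcal X)\le\|f\|_{\mathcal H}^2\le CL^\alpha\sum_{|v|\le\lceil\alpha/2\rceil}L^{-2|v|}\|D^vf\|_{L^2}^2.\tag{A.1}$$

We also use the following standard results.

**(F1)** If $f$ is a spherical polynomial of degree at most $L$, so is $D_jf$, and $\|D_jf\|_\infty\le L\|f\|_\infty$. This is Bernstein's inequality along circles.

**(F2)** For $\delta$-separated sites and $f$ of degree at most $L'$, we have $\|f(\mathcal X)\|\le C(L'+\delta^{-1})\|f\|_{L^2}$. For quasi-uniform sites with $N\ge CL^2$ and $\deg f<L$, we have $\|f(\mathcal X)\|^2\ge cN\|f\|_{L^2}^2$. These are Marcinkiewicz–Zygmund inequalities [15].

**(F3)** The Legendre polynomials satisfy $|P_\ell|\le1$ and $(1-z^2)^{1/4}|P_\ell(z)|\le\sqrt{2/(\pi\ell)}$. Moreover, for $0<\theta<\pi$,
$$P_\ell(\cos\theta)=\sum_{i+j=\ell}a_ia_je^{\mathrm i(i-j)\theta}=\frac2\pi\int_\theta^\pi\frac{\sin((\ell+\frac12)u)}{\sqrt{2(\cos\theta-\cos u)}}\,du,$$
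where $a_i=4^{-i}\binom{2i}i\le(1+i)^{-1/2}$. See [16].

**(F4)** Centred Gaussian laws with covariances $S_1\succeq cI$ and $S_2$ are within total variation distance $C\|S_1-S_2\|_F$. See [17].

### A.2 Linear Filters

**Lemma A.1.**

1. If $F_i\Sigma F_i'\preceq\beta I$ for $i=1,2$, then $\|F_1\mathsf GF_2'\|_F\le\beta\|B(g)\|_F$.
2. Let the sites be $\delta$-separated, with $\delta\le1/L$. Suppose that $\|F\|\le C\delta L^{\alpha/2}$, and that $\|Ff(\mathcal X)\|\le C\|f\|_{\mathcal H}$ whenever $\deg f<L$. Then $F\Sigma F'\preceq C(1+\sigma^2\delta^2L^\alpha)I$.

*Proof.* Part 1 holds because $\|F_i\Sigma^{1/2}\|^2\le\beta$. For part 2, let $f_j$ be the component of $f\in\mathcal H$ in the multipoles $[2^jL,2^{j+1}L)$, $j\ge0$. By (F2),
$$\|Ff_j(\mathcal X)\|\le C2^jL^{\alpha/2}\|f_j\|_{L^2}\le C2^{j(1-\alpha/2)}\|f\|_{\mathcal H}.$$
These bounds are summable since $\alpha>2$, so $\|FS\|\le C$. Now use $F\Sigma F'=FSS^*F'+\sigma^2FF'$. ∎

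### A.3 Restriction to Parallels

Let $\iota=(a,a')$ range over the $\bar R^2$ ordered pairs of latitudes of the belt. For a polynomial $P$, let $\hat P_\iota(k)$ be the Fourier coefficients of
$$\varphi\mapsto P(\sin a\sin a'+\cos a\cos a'\cos\varphi),$$
and put $|P|_{\iota,\beta}^2=\sum_k(1+|k|)^{2\beta}|\hat P_\iota(k)|^2$.

**Lemma A.2.** If $g$ is supported on $\ell<L$, then $\|g\|_d^2\le C\bar R^{-2}\sum_\iota|G|_{\iota,\alpha}^2$.

*Proof.* On $(-1,1)$ define
$$s(z)=1-z^2,\qquad h_\iota(z)=\big[(\cos(a-a')-z)(z+\cos(a+a'))\big]_+\le s(z).$$
Let $m=\lfloor\alpha\rfloor\ge2$. Integrals involving $h_\iota$ are taken over $\{h_\iota>0\}$.

*Step 1: one pair of parallels.* For $j\ge1$, the $j$-th derivatives of the Chebyshev polynomials are orthogonal for the weight $(1-x^2)^{j-1/2}$. The one coming from degree $k\ge j$ has squared norm $\frac\pi2\prod_{i=0}^{j-1}(k^2-i^2)\le\frac\pi2k^{2j}$. The substitution $z=\sin a\sin a'+x\cos a\cos a'$ therefore gives
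$$\int|P^{(j)}|^2h_\iota^{j-1/2}\le C|P|_{\iota,j}^2.\tag{A.2}$$
For $j=0$, the same bound follows from Parseval's identity.

For $\beta>-1$ and a polynomial $f$, integrate the derivative of $xf^2(1-x^2)^{\beta+1}$ and apply Cauchy–Schwarz. This yields Hardy's inequality
$$\int f^2(1-x^2)^\beta\le C\int f^2(1-x^2)^{\beta+1}+C\int f'^2(1-x^2)^{\beta+2}.$$
Taking $\beta=m-3/2$, and using (A.2) and $\cos a\cos a'\asymp1$, we get
$$\int|P^{(m)}|^2h_\iota^{m-3/2}\le C|P|_{\iota,m+1}^2.\tag{A.3}$$

*Step 2: counting pairs.* Let $\mathsf n(z)=\#\{\iota:h_\iota(z)>0\}$. We claim that
$$\mathsf n(z)\ge c\bar R^2\sqrt{s(z)},\qquad \#\{\iota:h_\iota(z)\ge cs(z)\}\ge c\,\mathsf n(z).\tag{A.4}$$
By the symmetry $(z,a')\mapsto(-z,-a')$, we may take $z=\cos\theta$ with $0<\theta\le\pi/2$. Then $h_\iota>0$ exactly when $|a-a'|<\theta$, and $h_\iota\ge c\theta^2$ when $|a-a'|\le\theta/2$. The number of pairs with $|a-a'|\le x$ is of order $\bar R\min(\bar R,1+Lx)$. Since $\bar R\le L$, (A.4) follows.

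*Step 3: gluing.* Put $\varrho_\iota=h_\iota/s\in[0,1]$ and $\omega_\iota=\varrho_\iota^{m+1}/\sum_{\iota'}\varrho_{\iota'}^{m+1}$. Since $|\varrho_\iota'|\le4/s$, (A.4) gives
$$\omega_\iota\le C\varrho_\iota^{m+1}/\mathsf n,\qquad|\omega_\iota'|\le C\varrho_\iota^m/(\mathsf ns).$$
Given any family of polynomials $(f_\iota)$ of degree less than $L$, define $u=\sum_\iota\omega_\iota f_\iota^{(m)}$. Apply Cauchy–Schwarz to the $\mathsf n(z)$ nonzero terms, and then (A.4). Pointwise,
$$u^2s^m\le C\bar R^{-2}\sum_\iota|f_\iota^{(m)}|^2h_\iota^{m-1/2},$$
$$u'^2s^{m+1}\le C\bar R^{-2}\sum_\iota\Big(|f_\iota^{(m+1)}|^2h_\iota^{m+1/2}+|f_\iota^{(m)}|^2h_\iota^{m-3/2}\Big).$$

Let $u_\ell$, $\ell\ge m$, be the coefficients of $u$ in the normalized orthogonal system $P_\ell^{(m)}$ of $L^2(s^mdz)$. Recall that
$$(s^{m+1}P_\ell^{(m+1)})'=-(\ell-m)(\ell+m+1)s^mP_\ell^{(m)}.$$
As $u$ is bounded, integration by parts produces no boundary terms. Bessel's inequality then gives
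$$\sum_\ell u_\ell^2\le\int u^2s^m,\qquad\sum_\ell(\ell-m)(\ell+m+1)u_\ell^2\le\int u'^2s^{m+1}.$$
Together with (A.2) and (A.3), this proves
$$\sum_{\ell\ge m}(1+\ell)^{2\vartheta}u_\ell^2\le C\bar R^{-2}\sum_\iota|f_\iota|_{\iota,m+\vartheta}^2\tag{A.5}$$
for $\vartheta=0$ and $\vartheta=1$. The map from the cosine coefficients of the $f_\iota$ to $(u_\ell)$ is linear, and both sides of (A.5) are squared weighted $\ell^2$ norms. By Stein–Weiss interpolation, (A.5) also holds for $\vartheta=\alpha-m$.

*Step 4: conclusion.* Take every $f_\iota=G$. Then $u=G^{(m)}$ and $u_\ell^2=2d_\ell c_\ell^2g_\ell^2(\ell+m)!/(\ell-m)!$. So (A.5) bounds $\sum_{\ell\ge m}d_\ell g_\ell^2$ as required.

The remaining terms sum to at most $C\int G^2$. By (A.4), $\sum_{\iota:h_\iota>0}h_\iota^{-1/2}\ge c\bar R^2$, so (A.2) with $j=0$ bounds them as well. ∎

## Appendix B Proofs

### B.1 Proof of Proposition 4.1

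We first prove a bound valid for every $L\ge1$. Let $g^1,\dots,g^J$ be supported on $\ell\le L$, with kernels $G_j$, and put $\mathsf S=\sup_z\sum_jG_j(z)^2$. Then
$$\sum_j\|B(g^j)\|_F^2\le Cw_LL^{2\alpha}\mathsf S.\tag{B.1}$$

Let $\Omega$ be the $2/L$-neighbourhood of the sites, so $|\Omega|\le C\min(1,N/L^2)$. Mollifying the indicator of their $1/L$-neighbourhood gives a function $\chi$ that equals one at the sites, vanishes outside $\Omega$, and satisfies $|D^v\chi|\le CL^{|v|}$. Since $f$ and $\chi f$ agree on $\mathcal X$, (A.1) and Leibniz's rule yield
$$f(\mathcal X)'\Sigma^{-1}f(\mathcal X)\le CL^\alpha\sum_{|v|\le\lceil\alpha/2\rceil}L^{-2|v|}\int_\Omega|D^vf|^2.$$

This is an inequality between positive semidefinite forms on the polynomials of degree at most $L$, so it passes to their tensor squares. Evaluating these at $(x,x')\mapsto G_j(x\cdot x')$ gives
$$\|B(g^j)\|_F^2\le CL^{2\alpha}\sum_{v,v'}L^{-2|v|-2|v'|}\iint_{\Omega\times\Omega}|D_x^vD_{x'}^{v'}G_j(x\cdot x')|^2.$$
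Applying (F1) to $\sum_j\beta_jG_j(x\cdot x')$ for every unit vector $\beta$ shows that
$$\sum_j|D^v_xD_{x'}^{v'}G_j|^2\le L^{2|v|+2|v'|}\mathsf S.$$
The left side of (B.1) is thus at most $CL^{2\alpha}|\Omega|^2\mathsf S$. If $\sigma>0$, it is also at most $\sigma^{-4}N^2\mathsf S$, because $\Sigma\succeq\sigma^2I$. As $w_L\asymp\min\{1,N/L^2,N/(\sigma^2L^\alpha)\}^2$, (B.1) follows.

For part 1, apply (B.1) at degree $\ell$ to the single kernel $d_\ell c_\ell P_\ell$. Use $w_\ell\le Cw_L$ for $\ell\ge L/2$, and then the triangle inequality.

For part 2, take $G_j=(1-z^2)P_{\ell_j}$, where $\ell_j$ runs over the $J\ge L/20$ multiples of five in $[L/2+2,L-3]$. The sequences $g^j$ have the disjoint supports $\{\ell_j-2,\ell_j,\ell_j+2\}$. The coefficient of $P_{\ell+2}$ in $(1-z^2)P_\ell$ has modulus
$$\frac{(\ell+1)(\ell+2)}{(2\ell+1)(2\ell+3)}\ge\frac14,$$
so $\|g^j\|_d^2\ge cL^{2\alpha-1}$. By (F3), $\mathsf S\le CJ/L$. Hence (B.1) shows that the form $\|B(\cdot)\|_F^2$ has trace at most $CwJ$ on the span of the $g^j$, relative to $\|\cdot\|_d$. At least half of its eigenvalues are therefore at most $2Cw$. ∎

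### B.2 Proof of Proposition 4.2

Averaging repeated sites replaces $\sigma^2$ by $\sigma^2/\nu$, so we may take $\nu=1$. The sites are then $1/L$-separated. On each parallel, let $F$ multiply the discrete Fourier mode $k$ by $L^{-1}(1+|k|)^{\alpha/2}$ if $|k|<L$, and annihilate the remaining mode. Then $\|F\|\le L^{\alpha/2-1}$.

If $\deg f<L$, we have $Ff(\mathcal X)=L^{-1}\tilde f(\mathcal X)$, where $\tilde f$ is obtained by multiplying the $(\ell,m)$ coefficient of $f$ by $(1+|m|)^{\alpha/2}$. Since $|m|\le\ell$, we have $\|\tilde f\|_{L^2}\le\|f\|_{\mathcal H}$. By (F2) and Lemma A.1(2),
$$F\Sigma F'\preceq C(1+\sigma^2L^{\alpha-2})I.$$

For $g$ supported on $\ell<L$, the block of $\mathsf G$ indexed by $\iota$ is circulant, with eigenvalues $2L\hat G_\iota(k)$. Lemma A.2 gives
$$\|F\mathsf GF'\|_F^2=4L^{-2}\sum_\iota|G|_{\iota,\alpha}^2\ge c(\bar R/L)^2\|g\|_d^2.$$
Lemma A.1(1) completes the proof. ∎

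### B.3 Proof of Proposition 4.3

By (F3), for $k\ge0$ the $k$-th Fourier coefficient of $\sum_\ell d_\ell c_\ell P_\ell(\cos\varphi)$ is
$$\sum_{j\ge0}d_{k+2j}c_{k+2j}a_ja_{j+k}\le C\sum_{j\ge0}(1+k+j)^{1/2-\alpha}(1+j)^{-1/2}\le C(1+k)^{1-\alpha}.$$
On a full equatorial ring of $q$ equally spaced sites, $\Sigma$ is circulant. Summing over aliases, its eigenvalue at frequency $|k|\le q/2$ is at most $Cq(1+|k|)^{1-\alpha}+\sigma^2$.

Fix $q$. For $i=1,2$, let $F_i$ return $q^{\alpha/2}$ times the $m$-th forward differences along this ring, at the indices in $A_{q,i}$. These differences use only sites of the ruler. The matrix $F_i\Sigma F_i'$ is a principal submatrix of a circulant whose eigenvalues are at most
$$q^\alpha|2\sin(\pi k/q)|^{2m}\big(Cq(1+|k|)^{1-\alpha}+\sigma^2\big)\le C(q^2+\sigma^2q^\alpha).$$

Let $g$ be supported on $\ell<L$, and put $u(\varphi)=G(\cos\varphi)$. Let $u_q$ be the interpolant of $u$ on the ring with frequencies in $[-q/2,q/2)$, and set $\epsilon_q^2=\sum_{|k|\ge q/4}|\hat u_q(k)|^2$.

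Every residue modulo $q$ is a difference of an element of $A_{q,1}$ and an element of $A_{q,2}$ in exactly $M_q^2/q$ ways. Parseval's identity therefore gives
$$\|F_1\mathsf GF_2'\|_F^2=M_q^2q^{2\alpha}\sum_k|2\sin(\pi k/q)|^{4m}|\hat u_q(k)|^2\ge M_q^2q^{2\alpha}\epsilon_q^2.$$
Since $\mu\le\sqrt{q_0}$, we have $M_q\ge\mu q/\sqrt{q_0}=c_0Nq/q_0$. By Lemma A.1(1),
$$q^\alpha\epsilon_q\le C\,\frac{q_0}N\,(q+\sigma^2q^{\alpha-1})\,\|B(g)\|_F.$$
The same lemma at a single site gives $|u(0)|\le C(1+\sigma^2)\|B(g)\|_F$.

We have $u_{q_0}=u$ and $u_1=u(0)$. Passing from $u_q$ to $u_{q/2}$ folds the outer half of the frequencies onto the inner half. Thus $u_q-u_{q/2}$ has degree at most $q/2$, and its coefficient vector has norm at most $\sqrt2\,\epsilon_q$. Lemma A.2 with $R=0$ and the triangle inequality now yield
$$\|g\|_d\le C|u(0)|+C\sum_qq^\alpha\epsilon_q\le C\,\frac{L^2+\sigma^2L^\alpha}N\,\|B(g)\|_F.\qquad∎$$

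### B.4 Proof of Theorem 3.4

*Signal.* Call an interval *pure* if it lies in one segment. For pure $I$, the mean $\mathbb EM(I)$ depends only on the segment. Its jump at $\eta_k$ is
$$\theta_k=\big(\Pi B(\gamma^{(k)}(\tau)-\gamma^{(k-1)}(\tau))\big)_{\tau=0}^p.$$
The Yule–Walker matrices $[\gamma_\ell(i-j)]$ are at least $cI$, and $\|\phi_\ell\|\le C$. Subtracting the two Yule–Walker systems gives
$$\|\phi_\ell^{(k)}-\phi_\ell^{(k-1)}\|^2\le C\sum_{\tau=0}^p|\gamma_\ell^{(k)}(\tau)-\gamma_\ell^{(k-1)}(\tau)|^2.$$
Split the multipoles at $L$ and use Proposition 4.1(1). Under Condition 3.3 with $C_2$ large,
$$\|\theta_k\|\ge c\sqrt{\mathcal E\kappa_k}-C\sqrt w\,\lambda_k\ge\tfrac c2\sqrt{\mathcal E\kappa_k}.\tag{B.2}$$

*Noise.* For pure $I$, let $\xi(I)=\sqrt{|I|}\,(M(I)-\mathbb EM(I))$. This vector lies in a space of dimension at most $(p+1)L$. For a unit vector $u$, the variable $\langle u,\xi(I)\rangle$ is a centred quadratic form in $(V_t)_{t\in I}$. Its matrix has Frobenius norm at most $C$ and operator norm at most $C|I|^{-1/2}$. By (2.1), the Hanson–Wright inequality and $y\le|I|$,
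$$\|\langle u,\xi(I)\rangle\|_{L^y}\le C(\sqrt y+y|I|^{-1/2})\le C\sqrt y.\tag{B.3}$$

Let $\zeta$ be an independent standard Gaussian vector in the same space. Conditioning on $\xi$ bounds $\|\langle\zeta,\xi\rangle\|_{L^y}$ below by $c\sqrt y\,\big\|\|\xi\|\big\|_{L^y}$. Conditioning on $\zeta$ bounds it above by $C\sqrt y\sqrt{L+y}$. Writing $\varrho=\sqrt{L+y}$, we obtain $\big\|\|\xi(I)\|\big\|_{L^y}\le C\varrho$.

If $\xi(I)$ and $\xi(I')$ were independent, (B.3) would then give $\|\langle\xi(I),\xi(I')\rangle\|_{L^y}\le C\sqrt y\,\varrho$. For disjoint pure intervals, the observations used are at least $b_0/4$ apart. By (2.1) and (F4), their joint law is within $C\sqrt N\,e^{-cb_0}$ of the product law. For $C_0$ large, this is at most $\varepsilon/(2n^4)$.

Apply Markov's inequality and a union bound over at most $3n^4$ events. With probability at least $1-\varepsilon$, for a constant $A\ge1$, all $k$ and all disjoint pure $I,I'$,
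$$\|\xi(I)\|\le A\varrho,\qquad|\langle\theta_k,\xi(I)\rangle|\le A\sqrt y\,\|\theta_k\|,\qquad|\langle\xi(I),\xi(I')\rangle|\le A\sqrt y\,\varrho.$$
We work on this event from now on.

*Alarms.* Consider a quadruple of pure intervals lying in one segment or in two consecutive segments. If $I_2,I_3$ lie in the same segment, then $\mathbb EW=0$. Since $\|\mathbb EU\|\le\|U\|+2A\varrho$,
$$\langle U,W\rangle\le2A\sqrt y\,\|\mathbb EU\|+4A\sqrt y\,\varrho\le8A^2\sqrt y\,(\|U\|+\varrho).$$
So with $C_1=8A^2$ there is no alarm.

If instead $\min I_3=\eta_k$, then
$$\langle U,W\rangle\ge\sqrt{bb'}\,\|\theta_k\|^2-4A\sqrt y\,\big(\sqrt{b'}\,\|\theta_k\|+\varrho\big),\qquad\|U\|\le\sqrt{b'}\,\|\theta_k\|+2A\varrho.$$
An alarm is thus raised once $b\|\theta_k\|^2\ge Cy$ and $bb'\|\theta_k\|^4\ge CyL$. By (B.2), it suffices that
$$b\ge C_3r_k,\qquad b'\ge\Delta_k/64.\tag{B.4}$$
We take $C_2$ much larger than $C_3$.

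*Selection.* No pure window is flagged, so each selected window contains some pair $\{\eta_k-1,\eta_k\}$. The selected windows are disjoint, which proves part 1.

Under Condition 3.3, the window centred at $\eta_k$ with $b=b'=\lfloor\Delta_k/32\rfloor$ satisfies (B.4) and is flagged. It meets a selected window of length at most $\Delta_k/8$. That window lies within $\Delta_k/4$ of $\eta_k$, so the change point it contains is $\eta_k$. This proves part 2.

If all change points satisfy Condition 3.3, it follows that $\hat K=K$ and that the gaps are pure. In the second step of Definition 3.2, every alarm then has $\eta_k\in I_2\cup I_3$. One such alarm is raised by
$$b'=\lfloor\Delta_k/4\rfloor,\qquad I_1=[\eta_k-2b',\eta_k-b'),\qquad I_4=[\eta_k+b',\eta_k+2b'),$$
with $b=\lceil C_3r_k\rceil$ and $\min I_3=\eta_k$. Hence $|\hat\eta_k-\eta_k|\le\lceil C_3r_k\rceil$. ∎

### B.5 Proof of Theorem 3.5

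We use the mixture method [18], with a prior adapted to the network.

*The prior.* Take a $\|\cdot\|_d$-orthonormal basis $u^1,\dots,u^J$ of the space in Proposition 4.1(2) that diagonalizes $\|B(\cdot)\|_F^2$. Its eigenvalues satisfy $\nu_j\le Cw$. Let $g=\sqrt{\kappa/J}\sum_j\zeta_ju^j$, with independent uniform signs $\zeta_j$. Then $\|g\|_d^2=\kappa$ and $|g_\ell|\le a:=\sqrt{\kappa/L}\le1/10$.

Define a model with $\gamma_\ell(0)=1$ and $\gamma_\ell(1)=g_\ell$ as follows.

- If $p=1$, take $\phi_\ell=g_\ell$ and $C_{\ell;Z}=c_\ell(1-g_\ell^2)$.
- If $p\ge2$, take $\phi_\ell=(g_\ell,-g_\ell^2,0,\dots,0)/(1-g_\ell^2)$ and $C_{\ell;Z}=c_\ell(1-2g_\ell^2)/(1-g_\ell^2)$. Then $\gamma_\ell(2)=0$.

In both cases the inverse roots have modulus at most $2|g_\ell|$, and induction gives $|\gamma_\ell(\tau)|\le(2|g_\ell|)^\tau$. So Condition 2.1 holds. The jump from the model $g=0$ is at least $\kappa$ and has no leakage.

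By Proposition 4.1(1), $\|B(\gamma(\tau))\|_F\le C\sqrt w\,\kappa(2a)^{\tau-2}$ for $\tau\ge2$. The sum of the squares is at most $Cw\kappa^2$ if $p=1$, and at most $Cw\kappa^2/L$ if $p\ge2$. By the hypotheses on $\kappa$ and $\Delta w$,
$$\sum_{\tau\ge2}\|B(\gamma(\tau))\|_F^2\le C\mathcal J.\tag{B.5}$$

*Divergences.* Under $g=0$, the $V_t$ are independent standard normal vectors. Under $g$, a stretch of length $m\le3\Delta$ has covariance $I+H_g$, where $H_g$ has zero diagonal blocks and off-diagonal blocks $B(\gamma(\tau))$. Thus
$$\|H_g\|\le5a\le\tfrac12,\qquad\|H_g\|_F^2\le C\Delta w\kappa.$$
Let $\mathcal K_m$ be the Kullback–Leibler divergence of the mixture over $g$ from the standard normal law, for such a stretch. By convexity,
$$\mathcal K_m\le\max_g\big(-\tfrac12\log\det(I+H_g)\big)\le C\Delta w\kappa.$$

For two draws $g,g'$, the product of the likelihood ratios has null expectation $\det(I-H_gH_{g'})^{-1/2}$. Since $\|H_gH_{g'}\|\le1/4$, its logarithm is at most
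$$\tfrac12\operatorname{tr}(H_gH_{g'})+\|H_gH_{g'}\|_F^2\le\frac{(m-1)\kappa}J\sum_j\nu_j\zeta_j\zeta_j'+C\Delta\mathcal J+Ca^2\Delta w\kappa.$$
Here we used (B.5) and the fact that only equal lags contribute to the trace. Average over the signs, using $\cosh x\le e^{x^2/2}$, $J\ge cL$ and $\Delta w\ge1$. This gives
$$\mathcal K_m\le\log(1+\chi^2)\le C\Delta^2w^2\kappa^2/L.$$
Combining the two bounds,
$$\mathcal K_m\le C\Delta\mathcal J\qquad(m\le3\Delta).\tag{B.6}$$

*Conclusion.* Let $\mathbb Q_m$ be the law of the record with $g=0$ during the first $n-m$ times and the mixture during the last $m$. For $\Delta\le m\le2\Delta$, it is a mixture of members of $\mathcal P$.

By the Bretagnolle–Huber inequality, the two errors of any test between laws $\mathbb P$ and $\mathbb Q$ sum to at least $\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$. Since $\mathrm{KL}(\mathbb Q_\Delta\|\mathbb Q_0)=\mathcal K_\Delta$, part 1 follows from (B.6).

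The mixture is stationary. By the chain rule, $\mathcal K_{m+1}-\mathcal K_m$ is the expected divergence of the law of $V_0$ given $V_1,\dots,V_m$ from the standard normal law. By convexity, this is nondecreasing in $m$. Hence, for $r\le\Delta$,
$$\mathrm{KL}(\mathbb Q_{\Delta+r}\|\mathbb Q_\Delta)=\mathcal K_{\Delta+r}-\mathcal K_\Delta\le\frac r\Delta(\mathcal K_{3\Delta}-\mathcal K_{2\Delta})\le Cr\mathcal J.$$
These two laws have change points $r$ apart, so the Bretagnolle–Huber inequality proves part 2. ∎

### B.6 Proof of Theorem 3.6

**Part 1.** The matrices $v_\ell=c_\ell Q_\ell$ lie in a space of dimension at most $N^2$. From $[L/2,L)$, draw uniformly an index $\ell_*$ and two sets $A_1,A_2$ of size $m=\lfloor L/5\rfloor$, all disjoint.

Let $\Pi_i$ be the orthogonal projection onto the space of linear relations among $\{v_\ell:\ell\in A_i\cup\{\ell_*\}\}$. Its trace is at least $m+1-N^2$. Let $h_i$ be its diagonal entry at $\ell_*$. By exchangeability,
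$$\mathbb E(1-h_i)\le N^2/(m+1)<1/10.$$
Markov's inequality shows that some draw has $h_1,h_2\ge4/5$.

The column of $\Pi_i$ at $\ell_*$ is a relation with squared norm $h_i$. Dividing it by $h_i$, we obtain
$$v_{\ell_*}=\sum_{\ell\in A_i}\beta_\ell v_\ell,\qquad\sum_{\ell\in A_i}\beta_\ell^2=\frac{1-h_i}{h_i}\le\frac14\qquad(i=1,2).$$

Define two models, with all unspecified coefficients equal to zero.

- The first has $\phi_\ell=1/2$ on $A_1\cup\{\ell_*\}$, and $\gamma_\ell(0)=1$ for all $\ell$.
- The second has $\phi_\ell=1/2$ on $A_1$. Its $\gamma_\ell(0)$ equals $1+\beta_\ell$ on $A_1$, $1-\beta_\ell$ on $A_2$, and $1$ elsewhere.

Both satisfy Condition 2.1, and the jump is $d_{\ell_*}/4\ge L/4$. At lag $\tau\ge1$, both records have covariance $2^{-\tau}(v_{\ell_*}+\sum_{A_1}v_\ell)$. At lag zero, their covariances differ by $v_{\ell_*}-v_{\ell_*}=0$. Being centred and Gaussian, the records have the same law.

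**Part 2.** Put $m=\lfloor L/10\rfloor$, $\ell_1=\lceil L/2\rceil+m$ and $\ell_2=\ell_1+2m+1$. Let $s=(L^2/\delta)^{1/3}\in[1,L]$, and write $x=(L\delta)^{2/3}=s\delta=L^2/s^2$.

Model $i$ has $\phi_{\ell_i+j}=\psi_j:=\frac12e^{-j^2/(2s^2)}$ for $|j|\le m$, and all other coefficients zero. In both models, let $d_\ell c_\ell\gamma_\ell(0)=d_Lc_L$ on $[L/2,L)$ and $\gamma_\ell(0)=1$ elsewhere. Condition 2.1 holds because $\Lambda\ge2^{\alpha+1}$, and the jump is at least $L/4$.

The covariances agree at lag zero. At lag $\tau\ge1$, they differ by the kernel
$$G_\tau=d_Lc_L\sum_{|j|\le m}\psi_j^\tau\,(P_{\ell_1+j}-P_{\ell_2+j}),$$
which satisfies $G_\tau(1)=0$. For $\delta\le u\le\pi$, Poisson summation and a Gaussian tail bound give
$$\Big|\sum_{|j|\le m}\psi_j^\tau e^{\mathrm iju}\Big|\le Cs\,2^{-\tau}\big(e^{-s^2\delta^2/(4\tau)}+e^{-m^2/(4s^2)}\big)\le CL\,2^{-\tau/2}e^{-cx}.$$
The last step uses $\tau+x^2/\tau\ge2x$.

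Taking $\ell=0$ in (F3) shows that the positive weight in the integral there has mass at most $1/\sin(\theta/2)$. Therefore
$$|G_\tau(\cos\theta)|\le CL^{2-\alpha}\delta^{-1}2^{-\tau/2}e^{-cx}\qquad(\delta\le\theta\le\pi).$$
This bounds every entry of $\mathsf G_\tau$.

The sites are $1/L$-separated, so any vector $v$ can be interpolated by disjoint bumps of radius $1/(2L)$. By (A.1), $v'\Sigma^{-1}v\le CL^{\alpha-2}\|v\|^2$. Hence the whitened covariances at lag $\tau$ differ by at most $CN\delta^{-1}2^{-\tau/2}e^{-cx}$ in Frobenius norm. Sum the squares over the blocks of the record, and apply (2.1) and (F4).

**Part 3.** For a data vector $v$, let $\hat f$ be its least squares fit of degree less than $L$, and set $Fv=(c_\ell^{-1/2}\langle\hat f,Y_{\ell,m}\rangle)_{\ell<L,m}$. By (F2), $\|F\|\le CL^{\alpha/2}N^{-1/2}$. Moreover, $\|Ff(\mathcal X)\|=\|f\|_{\mathcal H}$ whenever $\deg f<L$. Lemma A.1(2) gives
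$$F\Sigma F'\preceq C(1+\sigma^2L^\alpha/N)I.$$
For $g$ supported on $\ell<L$, the matrix $F\mathsf GF'$ is diagonal, with each $g_\ell$ repeated $d_\ell$ times. Its Frobenius norm is $\|g\|_d$, and Lemma A.1(1) gives $\mathcal E\ge cw$. ∎
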